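# Sharp extinction laws for the birth control of Lotka–McKendrick models with diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a birth control can remove a diffusing age-structured population whose youngest members do not reproduce. No sign constraint is imposed, and $a_*$ denotes the last fertile age.

First, let the control act freely in an open set $\omega$, and let the fertility be the product of a function of position and a function of age. Assume that a fertile ball lies outside $\omega$ and that the net fertility is not extremely flat at $a_*$. With a fixed, large enough control budget, the least time needed to reduce to size $\varepsilon$ a population with members younger than $a_*$ is $a_*\log_2\log\log(1/\varepsilon)+O(1)$.

Second, let the control act through $m$ fixed spatial profiles, and let the fertility depend on age only. The best constant in $\|y(t)\|\le Me^{-\rho t}\|y_0\|$ satisfies $\log M\ge(1-o(1))\frac{a_*}{m}\sum_j(\rho-\lambda_j)_+$ as $\rho\to\infty$, where the $\lambda_j$ are the Neumann eigenvalues. Under a regularity condition on the net fertility and a non-resonance condition on the spectrum, this bound is attained by almost every choice of profiles supported in $\omega$. The optimal decay in dimension $N$ then has the form $\exp(-ct^{1+2/N})$.

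**Keywords:** birth control; null controllability; rapid stabilization; Weyl law; population dynamics.

## 1. Introduction

The models of Lotka and McKendrick replaced the single growth rate of Malthus by a renewal law, in which present births are produced by the survivors of earlier births. A policy acting on births therefore works with the delay of a generation. This is a basic feature of the control theory of populations developed by Song and Yu [19].

When individuals also move, a second limitation appears: an intervention usually covers only part of the habitat, or operates through a few devices. We ask how quickly such an intervention can remove the population. We consider the system studied by Bargo and Simporé [2]:

$$
\begin{cases}
\partial_t y+\partial_a y-\Delta y+\mu(a)y=0&\text{in }\Omega\times(0,A)\times(0,\infty),\\
\partial_\nu y=0&\text{on }\partial\Omega\times(0,A)\times(0,\infty),\\
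y(x,0,t)=\mathbf 1_\omega(x)v(x,t)+\displaystyle\int_0^A\beta(x,a)y(x,a,t)\,da&\text{in }\Omega\times(0,\infty),\\
y(x,a,0)=y_0(x,a)&\text{in }\Omega\times(0,A).
\end{cases}\tag{1.1}
$$

Here:

- $\Omega\subset\mathbb R^N$ is a bounded connected smooth domain or a rectangular box.
- $\omega\subset\Omega$ is open and nonempty, and $v$ is the control.
- $A<\infty$ is the maximal age, $\mu$ is the mortality and $\beta$ is the fertility.
- $y$ is the population density, or its deviation from a target trajectory. As in [2], $y$ and $v$ may change sign.

We assume throughout that

$$(H_1):\quad \mu\ge0,\qquad \mu\in L^1_{\rm loc}([0,A)),$$

$$(H_2):\quad \beta(x,a)=\beta_0(x)\beta_1(a),\qquad \beta_0,\beta_1\ge0\ \text{ bounded and measurable},\qquad \beta_1\not\equiv0,$$

$$(\mathcal Null_\beta):\quad \beta_1=0\ \text{ on }(0,a_b),\qquad 0<a_b<A.$$

The survival probability, the net fertility and the last fertile age are

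$$\pi(a)=e^{-\int_0^a\mu},\qquad k(a)=\beta_1(a)\pi(a),\qquad a_*=\max\operatorname{supp}k.$$

We extend $k$ by zero outside $(0,A)$.

If $\omega=\Omega$, one can cancel all births, and the population is extinct at time $A$. This paper identifies what replaces finite-time extinction when reproduction continues outside $\omega$, and when the control has finitely many components.

## 2. Well-posedness and the renewal equation

**Notation.** We write $H=L^2(0,A;L^2(\Omega))$, and $\|\cdot\|$ for the norm of $H$ or of $L^2(\Omega)$. Controls are extended by zero outside $\omega$. The operator $L=-\Delta$ with Neumann conditions has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and real orthonormal eigenfunctions $\varphi_j$. We set $g_j=\langle g,\varphi_j\rangle$. The projection onto the modes $\lambda_j\le\Lambda$ is $\Pi_\Lambda$, and its rank is $n(\Lambda)$.

We use the Laplace transform with the sign convention
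$$\hat g(p)=\int_0^\infty e^{pt}g(t)\,dt .$$
It identifies $L^2(e^{2\rho t}dt)$ with the Hardy space $H^2(\mathbb H_\rho)$ of the half-plane $\mathbb H_\rho=\{\operatorname{Re}p<\rho\}$, which we norm accordingly.

Let $b(t)=y(\cdot,0,t)$. Integration along characteristics gives

$$
y(\cdot,a,t)=\begin{cases}\pi(a)e^{-aL}b(t-a),&a<t,\\[1mm] \dfrac{\pi(a)}{\pi(a-t)}e^{-tL}y_0(\cdot,a-t),&a>t.\end{cases}\tag{2.1}
$$

The birth law becomes the renewal equation

$$b=v+\beta_0(P+f),\tag{2.2}$$

where

$$P(t)=\int_0^tk(a)e^{-aL}b(t-a)\,da,\qquad f(t)=\int_{a>t}\frac{k(a)}{\pi(a-t)}e^{-tL}y_0(\cdot,a-t)\,da.\tag{2.3}$$

Note that $\|f(t)\|\le C\|y_0\|$, and that $f(t)=0$ for $t>a_*$. Solutions of (1.1) are understood in this mild sense.

**Lemma 2.1.** *For $y_0\in H$ and $v\in L^2_{\rm loc}([0,\infty);L^2(\omega))$, equation (2.2) has a unique locally square integrable solution. There are $\alpha,C>0$, independent of $T$, such that*

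$$\|e^{-\alpha t}b\|_{L^2(\Omega\times(0,T))}\le C\big(\|y_0\|+\|v\|_{L^2(\omega\times(0,T))}\big).$$

*Moreover,*

$$\|y(t)\|^2\le\int_{(t-A)_+}^t\|b(s)\|^2ds+\mathbf 1_{\{t<A\}}\|y_0\|^2.\tag{2.4}$$

*Proof.* Since $P(t)$ involves only the values of $b$ before $t-a_b$, the equation is solved by steps. For large $\alpha$, Young's inequality shows that $b\mapsto\beta_0P$ has norm at most $1/2$ in the weighted space. This gives the first estimate. The second follows from (2.1). ∎

We shall use the following classical facts.

**(F1) Spectral inequality** ([12]; see [3, Theorem 1] for Neumann conditions). For every nonempty open $O\subset\Omega$ there is $C$ such that
$$\|g\|\le Ce^{C\sqrt\Lambda}\|g\|_{L^2(O)}\qquad\text{whenever } g=\Pi_\Lambda g.$$
A box is reduced to a flat torus by reflection.

**(F2) Weyl's law.** We have $n(\Lambda)\sim c_\Omega\Lambda^{N/2}$, where $c_\Omega=(2\pi)^{-N}|B(0,1)|\,|\Omega|$.

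**(F3) Titchmarsh's theorem** [10, Theorem 4.3.3]. For nonzero compactly supported $g,h\in L^1(\mathbb R)$,
$$\max\operatorname{supp}(g*h)=\max\operatorname{supp}g+\max\operatorname{supp}h.$$

**(F4) Interior analyticity.** If $e^{\sqrt L}g\in L^2(\Omega)$, then $\cosh(s\sqrt L)g$ is harmonic in $\Omega\times(-1,1)$. Hence $g$ is real analytic. On each compact subset of $\Omega$, its derivatives of order $n$ are bounded by $C^{n+1}n!\,\|e^{\sqrt L}g\|$.

## 3. Main Results

We begin with arbitrary controls in $\omega$. The lower bounds use two further assumptions:

$$(H_3):\quad\text{there is an open ball }G\subset\Omega\setminus\omega\text{ on which }\beta_0\ge c>0,$$

$$(H_4):\quad\int_{a_*-\delta}^{a_*}k(a)\,da\ge c\exp(-e^{1/\delta})\quad\text{for some }c>0\text{ and all small }\delta>0.$$

Condition $(H_4)$ allows $k$ to vanish at $a_*$ to any finite order, or like $\exp(-(a_*-a)^{-s})$ for any $s>0$.

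**Theorem 3.1 (Triple exponential law).**

1. *For every $K>0$ there are a time-dependent linear feedback and a constant $C_K$ such that, for all $y_0\in H$ and $t\ge0$,*
$$\|y(t)\|+\|v(t)\|\le C_K\exp\big(-\exp(K2^{t/a_*})\big)\|y_0\|.\tag{3.1}$$

2. *Assume $(H_3)$, and let $y_0\not\equiv0$ on $\Omega\times(0,a_*)$. Then no control drives $y_0$ to zero in finite time. If $(H_4)$ also holds, then for every $R>0$ there is $K>0$ such that*
$$\|y(T)\|\ge\exp\big(-\exp(K2^{T/a_*})\big)\tag{3.2}$$
*for all $T>0$ and all controls with $\|v\|_{L^2(\omega\times(0,T))}\le R$.*

Combining the two parts gives the minimal time up to a bounded error.

**Corollary 3.2.** *Assume $(H_3)$ and $(H_4)$. Fix $y_0\not\equiv0$ on $\Omega\times(0,a_*)$ and a sufficiently large $R$. Let $T_\varepsilon$ be the infimum of the times $T$ at which a control of norm at most $R$ achieves $\|y(T)\|\le\varepsilon$. Then*
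$$T_\varepsilon=a_*\log_2\log\log\frac1\varepsilon+O(1)\qquad(\varepsilon\to0).$$

**Remark 3.3.** Theorem 3.4(3) of [2] asserts null controllability of (1.1) for every $T>A$. The control given there is obtained by dividing the natural births by $\mathbf 1_\omega$, so it is defined only when no births occur outside $\omega$. Theorem 3.1 shows that the assertion is false under $(H_2)$ and $(H_3)$.

We now restrict the control to $m$ actuators. Let $\beta_0\equiv1$, fix $\psi_1,\dots,\psi_m\in L^2(\omega)$, and take

$$v(x,t)=\sum_{l=1}^mu_l(t)\psi_l(x),\qquad u\in L^2_{\rm loc}([0,\infty);\mathbb R^m).\tag{3.3}$$

Let $M(\rho)\in[1,\infty]$ be the infimum of the constants $M$ such that every $y_0\in H$ admits a control (3.3) with
$$\|y(t)\|\le Me^{-\rho t}\|y_0\|\qquad\text{for all } t\ge0.$$
Define

$$\gamma_m=\frac{2}{N+2}\,\frac{a_*c_\Omega}{m},\qquad \kappa_m=\frac{N}{N+2}\Big(\frac{m}{a_*c_\Omega}\Big)^{2/N}.$$

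By (F2) and a direct computation,

$$\frac{a_*}{m}\sum_j(\rho-\lambda_j)_+\sim\gamma_m\rho^{1+N/2}=\sup_{t\ge0}\big(\rho t-\kappa_mt^{1+2/N}\big).\tag{3.4}$$

**Theorem 3.4 (Universal lower bound).** *Let $\beta_0\equiv1$. For every choice of $\psi_1,\dots,\psi_m$,*
$$\liminf_{\rho\to\infty}\frac{\log M(\rho)}{\rho^{1+N/2}}\ge\gamma_m.$$
*If $c>\kappa_m$, the data that admit a control (3.3) with $\|y(t)\|=O(\exp(-ct^{1+2/N}))$ form a meagre subset of $H$.*

Sharpness requires a spectral condition, since $m$ actuators cannot remove an eigenvalue of geometric multiplicity greater than $m$. We call the complex solutions of $\hat k(z)=1$ *roots*. They are the opposites of the usual Lotka roots. We assume:

- $(H_5)$: for some integer $q\ge1$, the distribution $k^{(q)}$ is a finite measure on $\mathbb R$ with an atom at $a_*$.
- $(H_6)$: the roots are simple, and there are $c,C>0$ such that
$$|\lambda_i-\lambda_j-s|\ge ce^{-C\max(\lambda_i,\lambda_j)}$$
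for all $i\ne j$ and every real number $s$ that is a difference of two roots, including $s=0$.

For example, $(H_5)$ holds if $k$ has bounded variation and $k(a_*-)>0$. It also holds if, on $[a_b,a_*]$, $k$ is $(a-a_b)^2(a_*-a)^2$ times a smooth positive function.

**Proposition 3.5.** *Assume $(H_5)$. The roots associated with $\vartheta k$ are simple for all but countably many $\vartheta>0$. If the roots are simple, then $(H_6)$ holds for rectangular boxes with almost every choice of side lengths, in every dimension.*

In the next statement, "almost every" refers to prevalence [11]. The exceptional set lies in a Borel set all of whose translates are null for one probability measure. We use an explicit Gaussian measure.

**Theorem 3.6 (Weyl-type law).** *Let $\beta_0\equiv1$, and assume $(H_5)$ and $(H_6)$. For almost every $(\psi_1,\dots,\psi_m)\in L^2(\omega)^m$ the following hold.*

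1. *As $\rho\to\infty$, $\ \log M(\rho)\sim\gamma_m\rho^{1+N/2}$.*
2. *There are $c,C>0$ such that every $y_0\in H$ admits a control (3.3) with*
$$\|y(t)\|\le C\exp(-ct^{1+2/N})\|y_0\|\qquad\text{for all } t\ge0.$$
3. *If $m=1$, any $c<\kappa_1$ is allowed in item 2.*

**Remark 3.7.** The constant $\gamma_m$ corresponds to each actuator removing one spatial mode per time $a_*$. It does not depend on $\omega$, on the mortality or on the reproduction number. Under the assumptions of Theorem 3.6, random actuators in an arbitrarily small region are therefore as good, to leading order in $\log M(\rho)$, as the best actuators spread over the whole habitat.

We now place these results in the literature.

Concerning population dynamics, null controllability with diffusion is known for controls acting at all ages [9] or on an age interval that starts before reproduction [16]. For the model without diffusion, see [8]. For localized birth control, Kavian and Traoré [13] proved approximate controllability. Low-frequency and long-time results appear in [18]. We know of no earlier optimal decay rate for this problem.

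Concerning rapid stabilization, quantitative estimates for parabolic and other diagonal systems were recently obtained in [7, 20], in connection with small-time null controllability. Delay systems are treated in [15]. In finite dimension, Quan and Wang [17] show that the largest controllability index governs the growth of the optimal constant. Theorem 3.6 gives exact logarithmic asymptotics for an infinite-dimensional system that is not null controllable.

Several ideas in the proofs are borrowed. The feedback of Theorem 3.1 applies the Lebeau–Robbiano strategy [14] to each cohort, and is related to the impulse stabilization of [21]. The moment method goes back to [5], and its vector form with Blaschke–Potapov products is developed in [1]. The Poisson–Jensen formula is a classical source of limits on feedback performance [6]. Conditioning on all random vectors but one is a standard device for random matrices [4].

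The main contributions are:

- A quantitative form of Titchmarsh's theorem for the controlled renewal equation. It can be iterated through arbitrarily many generations with bounded total error.
- A lower bound for arbitrary actuators, which needs neither smoothness of the fertility nor a spectral gap.
- A proof that, under $(H_5)$ and $(H_6)$, almost every family of $m$ localized actuators divides the logarithmic cost asymptotically by $m$.

The rest of the paper proceeds as follows.

- **Section 4** proves Theorem 3.1.
- **Section 5** proves Theorem 3.4.
- **Section 6** proves Theorem 3.6.
- **Section 7** lists open problems, and **Appendix A** contains the analysis of the roots.

## 4. Proof of the Triple Exponential Law

### 4.1. Construction of the feedback

*Proof of Theorem 3.1(1).* By (F1), the operator $\Pi_\Lambda\mathbf 1_\omega\Pi_\Lambda$ is invertible on the range of $\Pi_\Lambda$. Set
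$$R_\Lambda=\mathbf 1_\omega(\Pi_\Lambda\mathbf 1_\omega\Pi_\Lambda)^{-1}\Pi_\Lambda .$$
Then $\Pi_\Lambda(I-R_\Lambda)=0$ and $\|I-R_\Lambda\|\le C_0e^{C_0\sqrt\Lambda}$.

Choose $d$ with $C_0/d\le a_b/2$ and $a_bd^2\ge2$, and put $K'=2^{1+A/a_*}K$. Define
$$\Lambda(t)=d^2\exp(K'2^{t/a_*}),\qquad v(t)=-R_{\Lambda(t)}\int_0^A\beta(\cdot,a)y(\cdot,a,t)\,da .$$
The closed loop is solved by steps, and $\|b(t)\|\le C\|y_0\|$ on bounded intervals.

By construction $\Pi_{\Lambda(t)}b(t)=0$ and $\sqrt{\Lambda(t)}=\Lambda(t-a_*)/d$. For $t\ge a_*$ we have $b=(I-R_{\Lambda(t)})\beta_0P$, so

$$
\begin{aligned}
\|b(t)\|&\le Ce^{C_0\sqrt{\Lambda(t)}-a_b\Lambda(t-a_*)}\sup_{s\le t-a_b}\|b(s)\|\\
&\le C\exp\big(-\exp(K'2^{t/a_*-1})\big)\sup_{s\le t-a_b}\|b(s)\|.
\end{aligned}
$$

The factor in front of the supremum is at most $1$ for large $t$. Hence $\sup_t\|b(t)\|\le C\|y_0\|$. Inserting this bound and using (2.4) gives (3.1) for $y$. The estimate for $v=b-\int_0^A\beta y\,da$ follows. ∎

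### 4.2. Absence of finite-time extinction

From now on in this section, assume $(H_3)$. Given a solution on $(0,T)$, set $\eta=\|y(T)\|$, extend $b$ by zero for $t>T$, and define $P$ for all $t$ by (2.3).

For $t>T$, the function $(P+f)(t)$ is given by the formula for $f(t-T)$ with $y(T)$ in place of $y_0$. Setting $E=(P+f)\mathbf 1_{\{t>T\}}$, we obtain

$$b=\beta_0(P+f-E)\ \text{ on }G\times(0,\infty),\qquad \|E(t)\|\le C\eta\,\mathbf 1_{(T,T+a_*)}(t).\tag{4.1}$$

**Lemma 4.1.** *Let $b\in L^2(\Omega\times(0,\infty))$ vanish for large $t$, and define $P,f$ by (2.3). If $b=\beta_0(P+f)$ on $G\times(0,\infty)$, then $y_0=0$ on $\Omega\times(0,a_*)$.*

*Proof.* Extend each $b_j$ to negative times by
$$b_j(-s)=e^{\lambda_js}y_{0,j}(s)/\pi(s),\qquad 0<s<a_*.$$
The extension is locally integrable on $(-a_*,\infty)$, and for $t>0$,
$$(P+f)_j(t)=\int k(a)e^{-\lambda_ja}b_j(t-a)\,da.\tag{4.2}$$

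Suppose the conclusion fails. For $b_j\ne0$, let $t_j$ be the right endpoint of its support, and let $t_*=\sup_jt_j\in(-a_*,\infty)$.

For almost every $t>\max(t_*,0)$, the function $(P+f)(t)$ vanishes on $G$. It lies in the range of $e^{-\min(t,a_b)L}$, so by (F4) it vanishes on $\Omega$.

Choose $j$ with $t_j+a_*>\max(t_*,0)$. Apply (F3) to $ke^{-\lambda_j\cdot}$ and the restriction of $b_j$ to a neighbourhood of $t_j$. It shows that (4.2) does not vanish identically near $t_j+a_*$, a contradiction. ∎

Taking $\eta=0$ in (4.1) proves the first assertion of Theorem 3.1(2).

### 4.3. Going back one generation

Assume also $(H_4)$, and fix $y_0$ and $R$. Multiply $(y,v)$ by $c\,e^{-(\alpha+1)t}$, where $c=c(y_0,R)\le1$ is small. This adds a constant to $\mu$, preserves the assumptions and decreases $\|y(T)\|$. By Lemma 2.1 we may therefore assume

$$\|y_0\|\le1,\qquad \|e^tb\|_{L^2}\le1,\qquad\text{and hence}\quad\int_0^T\|b(t)\|\,dt\le1.\tag{4.3}$$

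The constants below do not depend on $T$ or $v$.

The transforms $X=\hat b$ and $Y=\hat P$ are entire, and
$$Y_j(p)=\hat k(p-\lambda_j)X_j(p).$$
Let $\mathbb D_r=\{|p|\le r,\ \operatorname{Re}p\ge0\}$. We use the weak norm
$$\|g\|_*=\sup_jw_j|g_j|,\qquad w_j=\exp\Big(-\frac{\sqrt{\lambda_j}}{\log^3(e+\lambda_j)}\Big).$$

**Lemma 4.2.** *If $r\ge1$ and $\eta e^{Tr}\le1$, then for $p\in\mathbb D_r$,*
$$\|Y(p)\|\le e^{C\sqrt r}\big(\|X(p)\|_*+e^{a_*\operatorname{Re}p}\big).$$

*Proof.* Put $S=\|X(p)\|_*+e^{a_*\operatorname{Re}p}$ and $Z=\|e^{\sqrt L}Y(p)\|$. Fix a ball $G'\Subset G$.

**Step 1.** We have $|Y_j|\le Ce^{a_*r-a_b\lambda_j}w_j^{-1}S$. Thus $Z<\infty$, and with $\Lambda=2a_*r/a_b$,
$$\|e^{\sqrt L}(I-\Pi_\Lambda)Y\|\le CS.$$
Applying (F1) to $\Pi_\Lambda Y$ gives
$$Z\le e^{C\sqrt r}\big(\|Y\|_{L^2(G')}+S\big).\tag{4.4}$$

**Step 2.** The series $\sum_n1/(n\log^2(n+1))$ converges. By [10, Theorem 1.4.2], there is therefore $\chi\in C_c^\infty(G)$ with $0\le\chi\le1$ and $\chi=1$ on $G'$, whose derivatives of order $n\ge1$ are bounded by $(Cn\log^2(n+1))^n$. Leibniz's rule and (F4) give
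$$\lambda_j^n|(\chi Y)_j|\le\|\Delta^n(\chi Y)\|\le\big(Cn\log^2(n+1)\big)^{2n}Z.$$
For large $j$, take $n=\lfloor c\sqrt{\lambda_j}/\log^2\lambda_j\rfloor$ with $c$ small. It follows that, for all $j$,
$$|(\chi Y)_j|\le CZ\exp\big(-c\sqrt{\lambda_j}/\log^2(e+\lambda_j)\big).$$
By (F2), $\sum_jw_j^{-1}|(\chi Y)_j|\le CZ$. Hence $|\langle X,\chi Y\rangle|\le CSZ$.

**Step 3.** By (4.1) and $\eta e^{Tr}\le1$, we have $\|X-\beta_0Y\|_{L^2(G)}\le Ce^{a_*\operatorname{Re}p}$. Consequently
$$c\|Y\|_{L^2(G')}^2\le\int_\Omega\chi\beta_0|Y|^2=\langle X,\chi Y\rangle-\langle X-\beta_0Y,\chi Y\rangle\le CSZ.$$
Now (4.4) gives $Z\le e^{C\sqrt r}(\sqrt{SZ}+S)$, which implies the result. ∎

**Lemma 4.3.** *Let $F$ be subharmonic and $g$ superharmonic near $\mathbb D_r$, with $g\ge0$ on $\mathbb D_r$. Suppose that $F\le0$ on the diameter and $F\le g$ on the arc. Then, with an absolute constant $C$,*
$$F(p)\le C\,\frac{\operatorname{Re}p}{r}\,g(r/2)\qquad(p\in\mathbb D_{r/2}).$$

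*Proof.* Let $\varpi_p$ be the harmonic measure of the half-disc at $p$. By reflection, its density on the arc $\zeta=re^{i\phi}$, with respect to $d\phi/2\pi$, is
$$\frac{4(r^2-|p|^2)\operatorname{Re}p\,\operatorname{Re}\zeta}{|\zeta-p|^2\,|\zeta+\bar p|^2}.$$
For $|p|\le r/2$ this is comparable to $\operatorname{Re}p\,\operatorname{Re}\zeta/r^2$. Therefore
$$F(p)\le\int_{\rm arc}g\,d\varpi_p\le C\frac{\operatorname{Re}p}r\int_{\rm arc}g\,d\varpi_{r/2}\le C\frac{\operatorname{Re}p}r\,g(r/2).\qquad∎$$

We say that $\mathcal P(r,\theta)$ holds if
$$\|X(p)\|_*\le e^{\theta\operatorname{Re}p}\qquad\text{for all }p\in\mathbb D_r.$$
Informally, births appear to stop by time $\theta$ when they are examined at resolution $r$. By (4.3), $\mathcal P(r,T)$ holds for every $r$.

**Proposition 4.4.** *There are $r_*,C>0$ such that, if $r\ge r_*$, $\eta e^{Tr}\le1$ and $\theta\ge a_*$, then*
$$\mathcal P(r,\theta)\ \Longrightarrow\ \mathcal P\Big(\frac{\sqrt r}{\log^4r},\ \theta-a_*+\frac C{\log r}\Big).$$

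*Proof.* Write $r'=\sqrt r/\log^4r$. By (4.3), $|X_j|\le1$ on the imaginary axis.

**Case 1: $\lambda_j\le r/\log r$.** The function $h_j(p)=e^{-a_*p}\hat k(p-\lambda_j)/\|k\|_{L^1}$ has modulus at most $1$ for $\operatorname{Re}p\ge0$. By Lemma 4.2, on $\mathbb D_r$,
$$\log|X_j(p)|-(\theta-a_*)\operatorname{Re}p\le C\sqrt r-\log|h_j(p)|=:g(p).$$
Since $k\ge0$, condition $(H_4)$ with $\delta=2/\log r$ gives
$$h_j(r/2)\ge c\exp\big(-a_*\lambda_j-r/\log r-\sqrt r\big).$$
Thus $g(r/2)\le Cr/\log r$. Lemma 4.3 yields
$$|X_j(p)|\le e^{(\theta-a_*+C/\log r)\operatorname{Re}p}\qquad\text{on }\mathbb D_{r/2}.$$

**Case 2: $\lambda_j>r/\log r$.** Apply Lemma 4.3 to $F=\log|X_j|-\theta\operatorname{Re}p$ and the constant $g=\log(1/w_j)$. For large $r$, it gives $F\le g/2$ on $\mathbb D_{r'}$. Also $g\ge c\sqrt r/\log^{7/2}r\ge2a_*r'$. Hence on $\mathbb D_{r'}$,
$$w_j|X_j(p)|\le e^{-g/2}e^{\theta\operatorname{Re}p}\le e^{(\theta-a_*)\operatorname{Re}p}.\qquad∎$$

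### 4.4. End of the proof of Theorem 3.1

Suppose that (3.2) fails for a large $K$, some $T$ and some admissible control. Let $n=\lfloor T/a_*\rfloor$, and define radii $r_0<\dots<r_n$ by
$$\log r_i=\frac K4\big(2^{i+1}-(3/2)^i\big).$$
If $K$ exceeds a constant independent of $T$, then $\eta e^{Tr_n}\le1$ and
$$\tfrac12\log r_{i+1}-\log r_i=\frac K{16}(3/2)^i\ge4\log\log r_{i+1}.$$
Moreover, $\sum_i1/\log r_i\le8/K$.

Starting from $\mathcal P(r_n,(n+1)a_*)$, we can thus apply Proposition 4.4 $n$ times. For large $K$ we obtain
$$\mathcal P(e^{K/4},a_*+1).\tag{4.5}$$

Suppose now that no $K$ satisfies (3.2). Take violating trajectories with $K_\nu\to\infty$, and let $b^\nu$ be their truncated birth functions. By (4.3), a subsequence converges weakly in $L^2(e^{2t}dt;L^2(\Omega))$ to some $b$. Since $\eta_\nu\to0$, passing to the limit in (4.1) gives $b=\beta_0(P+f)$ on $G\times(0,\infty)$.

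Fix $j$. The entire functions $X_j^\nu$ are bounded by $1$ for $\operatorname{Re}p\le0$. By (4.5), they are bounded by $w_j^{-1}e^{(a_*+1)\operatorname{Re}p}$ on half-discs that exhaust the right half-plane. By Montel's theorem, $\hat b_j$ extends to an entire function with the same bounds. The Paley–Wiener theorem then gives $b_j=0$ for $t>a_*+1$.

This holds for every $j$. Lemma 4.1 now contradicts the assumption on $y_0$. ∎

## 5. Proof of the Universal Lower Bound

In Sections 5 and 6 we take $\beta_0\equiv1$ and set
$$\Psi_j=(\langle\psi_l,\varphi_j\rangle)_{l=1}^m\in\mathbb R^m,\qquad D_j(p)=1-\hat k(p-\lambda_j).$$
Wherever the transforms converge, (2.2) becomes
$$D_j\hat b_j=\hat f_j+\Psi_j^{\top}\hat u.\tag{5.1}$$

By $(\mathcal Null_\beta)$, there is $C_1>0$ such that
$$|D_j(p)-1|\le\tfrac12e^{-a_b(\lambda_j-C_1-\operatorname{Re}p)}\qquad\text{when }\operatorname{Re}p\le\lambda_j-C_1.\tag{5.2}$$
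By the Riemann–Lebesgue lemma, $D_j(p)\to1$ as $|p|\to\infty$ in $\overline{\mathbb H}_\rho$. So $D_j$ has finitely many zeros there.

The Blaschke factor of $\mathbb H_\rho$ at $\zeta$ is $(p-\zeta)/(p+\bar\zeta-2\rho)$. The Blaschke product of $D_j$ is the product of these factors over its zeros in $\mathbb H_\rho$, counted with multiplicity.

*Proof of Theorem 3.4.* We may assume that the $\psi_l$ are linearly independent, since removing redundant profiles strengthens the claim. If they all vanish, the argument of Step 2 gives $M(\rho)=\infty$ for large $\rho$. Let $\rho$ be large, with $M=M(\rho)<\infty$.

**Step 1: the state bounds the control.** By (2.1),
$$\|b_j\|_{L^2(t,t+a_b)}\le C_j\|y(t+a_b)\|.$$
Finitely many $\Psi_j$ span $\mathbb R^m$, and $\Psi_j^\top u=b_j-\int_0^A\beta_1y_j\,da$. Hence
$$\|u\|_{L^2(t,t+a_b)}\le C\sup_{t\le s\le t+a_b}\|y(s)\|.\tag{5.3}$$
If $\|y(t)\|\le2Me^{-\rho t}\|y_0\|$, it follows that (5.1) holds on $\mathbb H_\rho$, and that $|\hat u|\le e^{C\rho}M\|y_0\|$ on $\mathbb H_{\rho-1}$.

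**Step 2: common zeros.** Let $\zeta\in\mathbb H_\rho$. We claim that the vectors $\Psi_j$ with $D_j(\zeta)=0$ are linearly independent.

Otherwise, take a linear relation among them and an index $j$ that occurs in it. By (5.1), $\hat f_j(\zeta)=0$ for every datum of the form $y_{0,j}(a)\varphi_j$. But
$$\hat f_j(\zeta)=\int_0^{a_*}\frac{y_{0,j}(s)}{\pi(s)}\int_s^{a_*}k(a)e^{(\zeta-\lambda_j)(a-s)}\,da\,ds,$$
and the inner integral cannot vanish for all $s$, because $k\ne0$. This proves the claim.

**Step 3: a determinant with many zeros.** Fix $\ell\ge1$. Put $Q=\log M+C\rho$, with $C$ large, and
$$\tau=1+\frac{3Q}{\ell\rho},\qquad p_0=-\ell\rho.$$

For $l=1,\dots,m$, start from $y_0=0$. Use the $l$th basis vector of $\mathbb R^m$ as control on $(0,1)$, and the zero control on $(1,\tau)$. By Lemma 2.1, the state at time $\tau$ has norm at most $Ce^{\alpha\tau}$. From time $\tau$ on, use a control as in Step 1.

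The transforms of these $m$ controls are the columns of a matrix
$$U(p)=\frac{e^p-1}{p}I+e^{\tau p}W(p),\qquad \|W\|\le e^{Q+\alpha\tau}\ \text{ on }\mathbb H_{\rho-1}.$$
For large $\rho$ we have $\|e^{\tau p_0}W(p_0)\|\le e^{-\ell\rho/2}$. Therefore
$$|\det U(p_0)|\ge(4\ell\rho)^{-m},\qquad \sup_{\mathbb H_{\rho-1}}\log|\det U|\le m\big((1+6/\ell)Q+3\rho\big).\tag{5.4}$$

These trajectories have $f=0$. By (5.1), the row $\Psi_j^\top U$ is therefore divisible by $D_j$. At any point $\zeta$, complete the independent vectors of Step 2 to a basis. This shows that $\det U$ vanishes at $\zeta$ to order at least $\sum_j\operatorname{ord}_\zeta D_j$.

Put $\rho_1=\rho-1$, and let $B_j$ be the Blaschke product of $D_j$ in $\mathbb H_{\rho_1}$. We conclude that
$$|\det U(p_0)|\le\sup_{\mathbb H_{\rho_1}}|\det U|\prod_{\lambda_j\le\rho_1}|B_j(p_0)|.\tag{5.5}$$

**Step 4: size of the Blaschke products.** Let $d=\rho_1-p_0$. The Poisson–Jensen formula gives
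$$\log|B_j(p_0)|=\log|D_j(p_0)|-\frac d\pi\int_{\mathbb R}\frac{\log|D_j(\rho_1+is)|}{d^2+s^2}\,ds.$$
There is no singular term, since $D_j$ is entire and tends to $1$ at infinity in the half-plane. The first term on the right is at most $\log2$.

The function $g(p)=e^{-a_*p}(\hat k(p)-1)$ is bounded for $\operatorname{Re}p\ge0$. Since $k\ge0$ and $a_*=\max\operatorname{supp}k$, we have $\log|g(x)|=o(x)$ as $x\to+\infty$.

Let $\sigma=\rho_1-\lambda_j\ge0$, so that $|D_j(\rho_1+is)|=e^{a_*\sigma}|g(\sigma+is)|$. Subharmonicity in the right half-plane $\operatorname{Re}p>\sigma$ gives
$$\frac d\pi\int_{\mathbb R}\frac{\log|g(\sigma+is)|}{d^2+s^2}\,ds\ge\log|g(\sigma+d)|=o(\rho).$$
For fixed $\ell$ this is uniform in $j$. Hence
$$\log|B_j(p_0)|\le-a_*(\rho_1-\lambda_j)+o(\rho).$$

Combining this with (5.4), (5.5) and (F2), we find
$$m(1+6/\ell)\log M\ge a_*\sum_j(\rho-\lambda_j)_+-o(\rho^{1+N/2}).$$
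Let $\rho\to\infty$ and then $\ell\to\infty$. By (3.4), this proves the first assertion.

**Step 5: individual trajectories.** Let $c>\kappa_m$. Denote by $\mathcal E_n$ the set of data admitting a control with $\|y(t)\|\le n\exp(-ct^{1+2/N})$ for all $t$. This set is convex and symmetric. It is closed, by (5.3) and weak compactness.

If $\mathcal E_n$ had an interior point, it would contain a ball centred at $0$. We would then have
$$\log M(\rho)\le C+(\kappa_m/c)^{N/2}\gamma_m\rho^{1+N/2},$$
contrary to the first assertion. Hence $\bigcup_n\mathcal E_n$ is meagre. ∎

## 6. Proof of the Weyl-type Law

### 6.1. Preliminary

Assume $(H_5)$ and $(H_6)$. For $\rho\ge1$, let $Z_j$ be the set of zeros of $D_j$ in $\mathbb H_\rho$, and let $B_j$ be its Blaschke product there. Put $n=n(\rho+C_1)$. By (5.2), $Z_j$ is empty for $j>n$.

We have $|D_j|\le1+\|k\|_{L^1}e^{a_*(\rho-\lambda_j)_+}$ on $\mathbb H_\rho$. Together with (5.2) and (3.4), this gives
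$$\sum_{j\ge1}\log\sup_{\mathbb H_\rho}|D_j|\le(m\gamma_m+o(1))\rho^{1+N/2}.\tag{6.1}$$
All terms of this sum are nonnegative.

**Lemma 6.1.** *The sets $Z_j$ are pairwise disjoint and contain at most $e^{C\rho}$ points in total. Uniformly in $j$ and $\zeta\in Z_j$,*
$$|D_j'(\zeta)|\ge c,\qquad \prod_{i\ne j}\min(1,|D_i(\zeta)|)\ge\exp\big(-o(\rho^{1+N/2})\big).$$

The proof is in Appendix A.

**Lemma 6.2.** *Let $0<\epsilon<1$. Suppose that $\hat u\in H^2(\mathbb H_\rho)^m$, and that $\hat f_j+\Psi_j^\top\hat u$ vanishes on $Z_j$ for every $j$. Then*
$$\|y(t)\|\le e^{C\rho/\epsilon}e^{-(1-\epsilon)\rho t}\big(\|y_0\|+\|\hat u\|_{H^2(\mathbb H_\rho)}\big).$$

*Proof.* The function $O_j=D_j/B_j$ has no zeros in $\mathbb H_\rho$ and satisfies $|O_j|<e^{C\rho}$ there. By (5.2), $|O_j|\ge1/2$ for $\operatorname{Re}p\le-C_1$.

Apply Harnack's inequality to $C\rho-\log|O_j|$ along horizontal lines. It gives $|O_j|\ge e^{-C\rho/\epsilon}$ on $\mathbb H_{(1-\epsilon)\rho}$, uniformly in $j$.

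Dividing $\hat f_j+\Psi_j^\top\hat u$ by $B_j$ preserves its Hardy norm. So (5.1) gives
$$\|e^{(1-\epsilon)\rho t}b_j\|_{L^2}\le e^{C\rho/\epsilon}\|\hat f_j+\Psi_j^\top\hat u\|_{H^2(\mathbb H_\rho)}.$$
Square, sum over $j$, and apply (2.4). ∎

The controls constructed below may be complex. For real data, their real parts satisfy the same estimates.

### 6.2. Proof of Theorem 3.6

**Step 1: leaving all but one mode unexcited.** Let $\rho$ be an integer and $j\le n$. We construct a rational $m\times m$ matrix $U_j$, analytic on $\mathbb H_\rho$, such that

$$\|U_j\|\le1,\qquad |\det U_j|\ge\prod_{i\le n,\ i\ne j}|B_i|,\qquad \Psi_i^\top U_j(\zeta)=0\quad(i\ne j,\ \zeta\in Z_i).\tag{6.2}$$

Start with $U=I$, and treat the pairs $(i,\zeta)$ in a fixed order. If the row $\xi=\Psi_i^\top U(\zeta)$ is zero, do nothing. Otherwise, let $\mathcal Q$ be the orthogonal projection onto the span of $\xi^*$, and multiply $U$ on the right by
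$$I-\mathcal Q+\frac{p-\zeta}{p+\bar\zeta-2\rho}\,\mathcal Q.$$
This factor is a contraction. It imposes the new condition, preserves the earlier ones, and multiplies the determinant by one Blaschke factor. This proves (6.2).

The resulting matrix $U_j$ is a Borel function of $(\Psi_i)_{i\le n,\,i\ne j}$ alone.

The norm of a matrix is at least the geometric mean of its singular values. Also $|B_i|\ge|D_i|/\sup_{\mathbb H_\rho}|D_i|$. By (6.1) and Lemma 6.1, for $\zeta\in Z_j$,
$$\|U_j(\zeta)\|\ge|\det U_j(\zeta)|^{1/m}\ge\exp\big(-(\gamma_m+o(1))\rho^{1+N/2}\big).\tag{6.3}$$

**Step 2: random actuators.** Fix arbitrary $\psi_l^0\in L^2(\omega)$. With independent standard Gaussian variables $\xi_{l,i}$, set
$$\psi_l=\psi_l^0+\mathbf 1_\omega\sum_{i\ge1}\frac{\xi_{l,i}}{i}\varphi_i,\qquad l=1,\dots,m.$$
For real nonzero $g$ in the span of $\varphi_1,\dots,\varphi_n$, (F1) gives
$$\operatorname{Var}\langle\psi_l,g\rangle\ge\frac{\|\Pi_{\rho+C_1}(\mathbf 1_\omega g)\|^2}{n^2}\ge\frac{\|g\|_{L^2(\omega)}^4}{n^2\|g\|^2}\ge e^{-C\rho}\|g\|^2.$$

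Condition on $(\Psi_i)_{i\le n,\,i\ne j}$. The coordinates of $\Psi_j$ remain independent Gaussian variables. Their conditional variance is the minimum of $\operatorname{Var}\langle\psi_l,g\rangle$ over the above functions $g$ with $g_j=1$. It is therefore at least $e^{-C\rho}$.

Under this conditioning, $U_j(\zeta)$ is fixed. Choose an entry of modulus at least $\|U_j(\zeta)\|/m$, say in row $l$. Let $V_\zeta(p)$ be the column of $U_j(p)$ that contains this entry. The conditional density of the $l$th coordinate of $\Psi_j$ is at most $e^{C\rho}$. Hence, for $\delta>0$,
$$\mathbb P\big(|\Psi_j^\top V_\zeta(\zeta)|\le\delta\|U_j(\zeta)\|\big)\le e^{C\rho}\delta.$$

There are at most $e^{C\rho}$ pairs $(j,\zeta)$. Take $\delta=e^{-C_2\rho}$ with $C_2$ large. By the Borel–Cantelli lemma, almost surely, for all large integers $\rho$,
$$|\Psi_j^\top V_\zeta(\zeta)|\ge e^{-C_2\rho}\|U_j(\zeta)\|\qquad(j\le n,\ \zeta\in Z_j).\tag{6.4}$$

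The constant $C_2$ does not depend on $\psi^0$. So (6.4), for all large integers $\rho$, defines a prevalent Borel set of actuators. We fix actuators in this set.

**Step 3: the control.** Define
$$\hat u(p)=-\sum_{j\le n}\sum_{\zeta\in Z_j}\hat f_j(\zeta)\,\frac{D_j(p)}{(p-\zeta)D_j'(\zeta)}\,\frac{V_\zeta(p)}{\Psi_j^\top V_\zeta(\zeta)}.$$

Evaluate $\Psi_i^\top\hat u$ at a point $\zeta'\in Z_i$. The terms with $j\ne i$ vanish by (6.2). The terms with $j=i$ and $\zeta\ne\zeta'$ vanish because $D_i(\zeta')=0$. Thus $\Psi_i^\top\hat u(\zeta')=-\hat f_i(\zeta')$.

We have $|\hat f_j(\zeta)|\le e^{C\rho}\|y_0\|$. The maximum principle gives
$$\Big|\frac{D_j(p)}{p-\zeta}\Big|\le\frac{2\sup_{\mathbb H_{\rho+2}}|D_j|}{1+|p-\zeta|}\le\frac{e^{C\rho}}{1+|p-\zeta|}\qquad(p\in\mathbb H_\rho).\tag{6.5}$$
Using Lemma 6.1 and (6.2)–(6.4), we obtain
$$\|\hat u\|_{H^2(\mathbb H_\rho)}\le\exp\big((\gamma_m+o(1))\rho^{1+N/2}\big)\|y_0\|.$$

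Lemma 6.2 yields $\log M((1-\epsilon)\rho)\le(\gamma_m+o(1))\rho^{1+N/2}$. The function $M$ is nondecreasing and $\epsilon$ is arbitrary. Together with Theorem 3.4, this proves item 1.

**Step 4: one trajectory for all times.** Put $\sigma=1+N/2$. By item 1, there is $C_3$ such that, for every $\rho\ge1$, every datum admits a control with
$$\|y(t)\|\le e^{C_3\rho^\sigma-\rho t}\|y_0\|.$$
For $i=0,1,\dots$, use the rate $\rho_i=2^i$ during a stage of length $\big(C_3+2^\sigma(C_3+1)\big)\rho_i^{N/2}$.

Stage $i$ multiplies the norm by at most $e^{-(C_3+1)\rho_{i+1}^\sigma}$. Throughout stage $i+1$ we therefore have $\|y(t)\|\le e^{-\rho_{i+1}^\sigma}\|y_0\|$, while $t\le C\rho_{i+1}^{N/2}$. This proves item 2.

**Step 5: the case $m=1$.** By (5.2), the product $D=\prod_jD_j$ is entire. For a zero $\zeta$ of $D_j$, put $x_\zeta=\max(\operatorname{Re}\zeta,0)$.

When $m=1$, inequality (6.4) says that $|\Psi_j|\ge e^{-C_2\rho}$. Apply it and Lemma 6.1 with the least admissible integer $\rho>x_\zeta$. For every $\epsilon\in(0,1)$ we get
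$$\Big|\frac{\hat f_j(\zeta)}{\Psi_jD'(\zeta)}\Big|\le C_\epsilon e^{\epsilon x_\zeta^\sigma/4}\|y_0\|.$$

Define
$$\hat u(p)=-\sum_j\sum_{D_j(\zeta)=0}\frac{\hat f_j(\zeta)}{\Psi_jD'(\zeta)}\,\frac{D(p)}{p-\zeta}\,\exp\big(\epsilon x_\zeta^{N/2}(p-\zeta)\big).$$
On $\mathbb H_\rho$, the last factor has modulus at most $\exp(C\epsilon\rho^\sigma-\epsilon x_\zeta^\sigma/2)$. The counting bound of Lemma 6.1 gives $\sum_\zeta e^{-\epsilon x_\zeta^\sigma/4}<\infty$.

Use (6.1), and the first inequality of (6.5) with $D$ in place of $D_j$. The series then converges in $H^2(\mathbb H_\rho)$ for every $\rho\ge1$, and
$$\|\hat u\|_{H^2(\mathbb H_\rho)}\le C_\epsilon e^{(\gamma_1+C\epsilon)\rho^\sigma}\|y_0\|.$$

This single control satisfies the hypothesis of Lemma 6.2 for all $\rho$. Hence
$$\|y(t)\|\le C_\epsilon\exp\big((\gamma_1+C\epsilon)\rho^\sigma-(1-\epsilon)\rho t\big)\|y_0\|\qquad(\rho\ge1).$$
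Optimize in $\rho$ using (3.4), and take $\epsilon$ small. This proves item 3. ∎

## 7. Open Problems and Comments

In both regimes the time scale is the last fertile age, however small the fertility near that age may be, within the stated assumptions. The following questions are not settled here.

- The proof of Theorem 3.1(2) uses the product form of $\beta$ only on the ball $G$. Does null controllability fail for every bounded fertility satisfying $(\mathcal Null_\beta)$ that does not vanish outside $\omega$?
- For $m\ge2$ we determine the exact constant for $M(\rho)$, but only the exponent $1+2/N$ for a single trajectory. Is every $c<\kappa_m$ attained by almost every family of localized actuators?
- We verify $(H_6)$ for almost every box. Does it hold for typical smooth domains?
- A control supported on a curve or a surface lies between our two regimes. Its extinction law is not determined here.
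- Our lower bounds remain valid under the constraint $y\ge0$, but the controls that attain them need not preserve positivity. Density-dependent birth laws also remain to be studied.

## Appendix A. Proof of Lemma 6.1 and Proposition 3.5

*Proof of Lemma 6.1.*

**Step 1: location of the roots.** By $(H_5)$,
$$(-p)^q\hat k(p)=\int e^{pa}\,k^{(q)}(da).\tag{A.1}$$
A root with $\operatorname{Re}z\le\rho$ therefore satisfies $|z|^q\le Ce^{a_*\rho}$. Since $1-\hat k$ has exponential type, Jensen's formula bounds the number of these roots by $e^{C\rho}$. The zeros of $D_j$ are the points $z+\lambda_j$, so the counting bound follows from (F2).

By dominated convergence, the right side of (A.1) equals $e^{a_*p}(c_0+o(1))$ as $\operatorname{Re}p\to+\infty$. Here $c_0\ne0$, and the convergence is uniform in $\operatorname{Im}p$. By Cauchy's estimates, there is $x_0>0$ such that $\hat k$ has no zeros in $\operatorname{Re}p\ge x_0$, and
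$$\operatorname{Re}(\hat k'/\hat k)\ge a_*/2\qquad\text{there}.\tag{A.2}$$
By (A.1), there is also $x_1$ such that $|\hat k|\le1/2$ when $\operatorname{Re}p\le x_0$ and $|\operatorname{Im}p|\ge x_1$.

**Step 2: horizontal separation.** Let $z$ be a root with $|\operatorname{Im}z|\ge x_1$. Then $\operatorname{Re}z>x_0$, so $|\hat k'(z)|\ge a_*/2$.

For real $s$ with $\operatorname{Re}(z+s)\ge x_0$, (A.2) gives $\big|\log|\hat k(z+s)|\big|\ge a_*|s|/2$. For the other real $s$, we have $|\hat k(z+s)|\le1/2$. Thus
$$|1-\hat k(z+s)|\ge c\min(1,|s|)\qquad(s\in\mathbb R).$$

In the strip $|\operatorname{Im}p|\le x_1$, the modulus $|\hat k|$ tends to $0$ on the left and to $\infty$ on the right. So the strip contains finitely many roots. It follows, using only $(H_5)$, that the set $\mathcal S$ of real differences of roots is finite.

The finitely many roots in the strip are simple by $(H_6)$. Hence, for every root $z$ and every real $s$,
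$$|\hat k'(z)|\ge c,\qquad |1-\hat k(z+s)|\ge c\min\big(1,\operatorname{dist}(s,\mathcal S)\big).\tag{A.3}$$

**Step 3: the product.** Let $\zeta=z+\lambda_j\in Z_j$, so that $D_i(\zeta)=1-\hat k(z+\lambda_j-\lambda_i)$.

For $i\le n$ with $i\ne j$, (A.3) and $(H_6)$ give $|D_i(\zeta)|\ge e^{-C\rho}$. In particular, the sets $Z_j$ are disjoint.

Moreover, $|D_i(\zeta)|\ge c$ unless $\lambda_i$ lies in one of $\#\mathcal S$ intervals of length $2$. By (F2), these intervals contain $o(\rho^{N/2})$ eigenvalues, uniformly in $j\le n$. Finally, (5.2) gives
$$\prod_{i>n}\min(1,|D_i(\zeta)|)\ge e^{-C\rho^{N/2}}.$$
The whole product is therefore at least $\exp\big(-C\rho^{N/2}-\rho\,o(\rho^{N/2})\big)$. ∎

*Proof of Proposition 3.5.* A multiple solution of $\vartheta\hat k=1$ is a critical point of $\hat k$. There are at most countably many critical points, which proves the first assertion.

For a box with sides $\ell_1,\dots,\ell_N$, put $\xi_l=\pi^2/\ell_l^2$. The eigenvalues are $\lambda_{\mathbf n}=\sum_ln_l^2\xi_l$, with $\mathbf n\in\mathbb N_0^N$.

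Restrict $\xi$ to a compact subset of $(0,\infty)^N$. For $\mathbf n\ne\mathbf n'$, the difference $\lambda_{\mathbf n}-\lambda_{\mathbf n'}$ is a nonzero linear form in $\xi$ with integer coefficients. For $s\in\mathcal S$, the set where
$$|\lambda_{\mathbf n}-\lambda_{\mathbf n'}-s|<\delta e^{-|\mathbf n|-|\mathbf n'|}$$
therefore has measure at most $C\delta e^{-|\mathbf n|-|\mathbf n'|}$.

Sum over $\mathbf n$, $\mathbf n'$ and the finite set $\mathcal S$, and let $\delta\to0$. Almost every $\xi$ avoids all these sets for some $\delta>0$. Since $|\mathbf n|\le C\lambda_{\mathbf n}$, this gives $(H_6)$. ∎

## References

[1] S. A. Avdonin and S. A. Ivanov, *Families of Exponentials*, Cambridge University Press, 1995.

[2] M. Bargo and Y. Simporé, Birth control and turnpike property of Lotka–McKendrick models with diffusion, arXiv:2409.11247.

[3] N. Burq and I. Moyano, Propagation of smallness and control for heat equations, *J. Eur. Math. Soc.* 25 (2023); arXiv:1912.07402.

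[4] A. Sankar, D. A. Spielman and S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, *SIAM J. Matrix Anal. Appl.* 28 (2006).

[5] H. O. Fattorini and D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, *Arch. Rational Mech. Anal.* 43 (1971).

[6] J. S. Freudenberg and D. P. Looze, Right half plane poles and zeros and design tradeoffs in feedback systems, *IEEE Trans. Automat. Control* 30 (1985).

[7] L. Gagnon, A. Hayat, S. Marx, S. Xiang and C. Zhang, Quantitative Fredholm backstepping and rapid stabilization, arXiv:2605.17941.

[8] N. Hegoburu, P. Magal and M. Tucsnak, Controllability with positivity constraints of the Lotka–McKendrick system, *SIAM J. Control Optim.* 56 (2018).

[9] N. Hegoburu and M. Tucsnak, Null controllability of the Lotka–McKendrick system with spatial diffusion, *Math. Control Relat. Fields* 8 (2018).

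[10] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

[11] B. R. Hunt, T. Sauer and J. A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, *Bull. Amer. Math. Soc.* 27 (1992).

[12] D. Jerison and G. Lebeau, Nodal sets of sums of eigenfunctions, in *Harmonic Analysis and Partial Differential Equations*, University of Chicago Press, 1999.

[13] O. Kavian and O. Traoré, Approximate controllability by birth control for a nonlinear population dynamics model, *ESAIM Control Optim. Calc. Var.* 17 (2011).

[14] G. Lebeau and L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995).

[15] Y. Ma, L. Wang and H. Yu, Rapid stabilizability of infinite-dimensional control systems with time delays, arXiv:2601.22819.

[16] D. Maity, M. Tucsnak and E. Zuazua, Controllability and positivity constraints in population dynamics with age structuring and diffusion, *J. Math. Pures Appl.* 129 (2019).

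[17] C. Quan and G. Wang, Endpoint asymptotics of optimal stabilization prefactors, arXiv:2609.05863.

[18] Y. Simporé, B. M. Ndiaye, O. Traoré and D. Seck, Null controllability by birth control for a population dynamics model, in *Nonlinear Analysis, Geometry and Applications*, 2022.

[19] J. Song and J. Yu, *Population System Control*, Springer, 1988.

[20] S. Xiang, Y. Xiao and C. Zhang, Quantitative rapid stabilization for parabolic equations via the linear quadratic theory, arXiv:2606.09063.

[21] K. D. Phung, G. Wang and Y. Xu, Impulse output rapid stabilization for heat equations, *J. Differential Equations* 263 (2017).
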